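# Multi-Objective Online Ride-Matching: A Two-Square Proof of the Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

We revisit the adaptive matching policy of Lyu, Cheung, Teo and Wang, which weights each objective by the positive part of its average shortfall from a target. Suppose that the scenarios are i.i.d., that the objective vectors lie in a box of diameter $\Delta$, and that the running average is started in this box. Their main theorem says that, after $T$ periods, the expected squared shortfall exceeds the optimum by at most $\Delta^2(1+\log T)/T$, whether or not the target is attainable. We prove this theorem, with the same constant, by expanding one sum of two squares and summing over time. The proof uses no auxiliary lemma, case analysis, or result from convex analysis. An example shows that the starting condition, which is implicit in the original proof, cannot simply be dropped.

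*Key words*: Multi-objective Optimization; Ride-Matching; Online Algorithm; Approachability

## 1. Introduction

A ride-sourcing platform is judged on several measures at once, such as revenue, pick-up distance and service quality. A matching that does well on one may do poorly on another. Lyu et al. (2019) handle this conflict by fixing a target for each measure and recording the platform's average *debt* to it. In each period, their *adaptive matching* (AM) policy solves a weighted matching problem with the positive debts as weights. Their Theorem 1 bounds the resulting optimality gap by $\Delta^2(1+\log T)/T$.

The proofs of this bound known to us first need analytic properties of the penalty $\|w^+\|^2$. One inequality expresses its smoothness and another its convexity, and the two are then combined into a recursion. We show that the recursion can be read off directly. If $p$ is the current weight vector, $d/t$ is the change in average debt, and $v$ is the positive part of the benchmark debt, it is enough to multiply out

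$$t\,\|p+d/t\|^2+\|p-v\|^2 .$$

Our contributions, all for i.i.d. scenarios and bounded objectives, are the following.

1. We prove the guarantee from this one expansion, for every target and horizon and with the original constant, when the running average starts in the box of objective values (Theorem 1).
2. We settle the role of the first period. The first matching may be arbitrary if no target exceeds the largest value of its objective. For larger targets, an arbitrary first matching can violate the bound (Example 1).

The bound itself is known; the contribution is the shorter proof. Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the policy, the theorem and its proof. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. Literature Review

Three lines of work bear on this paper.

**Ride-Matching.** The model, the policy and the theorem are due to Lyu et al. (2019). A journal version (Lyu et al. 2024) considers $\ell_p$ distances. Our statements and comparisons concern the Euclidean theorem of the 2019 paper.

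**Approachability.** The AM policy is the strategy of Blackwell (1956) for steering the average debt toward the nonpositive orthant. We borrow his step of measuring the new average against the old projection. For the orthant this step reads $\|(a+b)^+\|\le\|a^++b\|$, and it is familiar from regret matching (Hart and Mas-Colell 2000). Blackwell's argument gives a gap of order $1/T$ for attainable targets. For unattainable targets, his distance bound alone gives only order $1/\sqrt T$. Without positive parts, the expansion of our first square is a form of the running update for sums of squares (Welford 1962).

**Frank–Wolfe Methods and Online Convex Optimization.** The AM policy is also a stochastic version of the method of Frank and Wolfe (1956) with step size $1/t$. The closest earlier result is Theorem 1 of Neely (2017), on wireless scheduling with a smooth concave utility. Applied to the utility $-\|(U-y)^+\|^2$, where $U$ is the target, it gives exactly the bound above. Our default of starting the running average at zero is his. AmaniHamedani and Walton (2026, Theorem 3.4) give a compact form of the same argument for repeated games. These two are the simplest earlier proofs that we know. A dual approach through online convex optimization appears in Agrawal and Devanur (2015) and Shimkin (2015).

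## 3. Problem Description and Formulation

Scenarios $\omega_1,\omega_2,\ldots$ are drawn independently from an unknown distribution $\Psi$. In period $t$ the platform sees $\omega_t$ and picks a matching $x_t$ from a finite nonempty set $\mathcal X(\omega_t)$. It earns a vector $h(x_t,\omega_t)\in\mathbb R^K$, with one entry per objective. All maps are assumed measurable. Norms are Euclidean, and vector inequalities and positive parts are taken entrywise.

The objectives of Lyu et al. (2019), namely revenue, saved pick-up distance and service score, are nonnegative and bounded. Accordingly, we assume

$$h(x,\omega)\in B:=\prod_{k=1}^K[0,\Delta_k],\qquad \Delta:=\Big(\sum_{k=1}^K\Delta_k^2\Big)^{1/2}.$$

Any other box reduces to this case by translating the objectives and the target together.

Fix a target $U\in\mathbb R^K$. A platform with average performance $\tau$ pays the penalty $\|(U-\tau)^+\|^2$. The benchmark is a *single-period rule* $x^*(\omega)\in\mathcal X(\omega)$, which may use independent randomization. Its debt vector is

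$$w^*:=U-\mathbf E_{\omega\sim\Psi}\big[h(x^*(\omega),\omega)\big].$$

A rule that minimizes $\|(w^*)^+\|$ is a *target-based optimal solution*. Theorem 1 holds for every rule, and so in particular for an optimal one.

## 4. Online Adaptive Matching Policy

The debt of period $t$ and the average debt after $t$ periods are

$$\alpha(t):=U-h(x_t,\omega_t),\qquad w(t+1):=\frac1t\sum_{s=1}^t\alpha(s).$$

Before the first period there is nothing to average. We set $w(1):=U-\tau_0$ for any fixed $\tau_0\in B$, for instance $\tau_0=0$.

> **AM Policy.** In period $t=1,2,\ldots$, observe $\omega_t$ and choose $x_t\in\mathcal X(\omega_t)$ to maximize $w^+(t)^\top h(x_t,\omega_t)$. Break ties in any non-anticipative way.

For every $t\ge1$, the definitions give

$$w(t+1)=w(t)+\frac{\alpha(t)-w(t)}{t},\qquad \|\alpha(t)-w(t)\|\le\Delta. \tag{1}$$

The inequality holds because $\alpha(t)$ and $w(t)$ both lie in the box $U-B$.

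**Theorem 1 (Lyu et al. 2019).** *In the model of Section 3, run the AM policy from $w(1)\in U-B$. For every target $U$, every single-period rule $x^*$ and every $T\ge1$,*

$$\mathbf E\big[\|w^+(T+1)\|^2\big]-\|(w^*)^+\|^2\le\frac{\Delta^2(1+\log T)}{T}. \tag{2}$$

*Proof.* Fix $t$ and write $p=w^+(t)$, $d=\alpha(t)-w(t)$ and $v=(w^*)^+$. By (1) we have $w(t+1)\le p+d/t$, so $0\le w_k^+(t+1)\le|p_k+d_k/t|$ for each $k$. Hence

$$
\begin{aligned}
t\,\|w^+(t+1)\|^2&\le t\,\|p+d/t\|^2+\|p-v\|^2\\
&=(t-1)\|w^+(t)\|^2+\|v\|^2+\frac{\|d\|^2}{t}+2p^\top(\alpha(t)-v),
\end{aligned}\tag{3}
$$

where we expanded both squares and used $p^\top d=p^\top\alpha(t)-\|p\|^2$.

The last term has nonpositive mean. Indeed, $x_t$ maximizes $p^\top h(\cdot,\omega_t)$, and $p\ge0$ is independent of $\omega_t$, so

$$\mathbf E[p^\top\alpha(t)]\le\mathbf E\big[p^\top\big(U-h(x^*(\omega_t),\omega_t)\big)\big]=\mathbf E[p]^\top w^*\le\mathbf E[p]^\top v .$$

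Take expectations in (3) and sum over $t=1,\ldots,T$. The sum telescopes to

$$T\,\mathbf E\big[\|w^+(T+1)\|^2\big]\le T\|v\|^2+\sum_{t=1}^T\frac{\Delta^2}{t}\le T\|v\|^2+\Delta^2(1+\log T).\qquad\blacksquare$$

The proof is complete. The rest of this section discusses the first period and records two consequences.

The starting condition is used only to obtain $\|\alpha(1)-w(1)\|\le\Delta$. Lyu et al. (2019) do not specify $w(1)$, but their step (9) uses this same inequality at $t=1$. Our proof therefore covers every start that theirs covers.

If $U_k\le\Delta_k$ for all $k$, we may take $\tau_0=U^+$. Then $w^+(1)=0$, so (2) holds with an arbitrary first matching. This case includes every attainable target, as well as the utopia point, whose entries are the optimal values of the separate objectives. For a general deterministic $w(1)$, the same proof gives (2) with numerator $\mathbf E\|\alpha(1)-w(1)\|^2+\Delta^2\log T$. Some such correction is necessary.

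**Example 1.** Let $K=1$, with one passenger and one driver in each period. Matching them earns $1$ and leaving them unmatched earns $0$, so $\Delta=1$. Take $U>1$, for which the optimal debt is $w^*=U-1$. If the first weight is zero, the policy may leave the first pair unmatched. All later weights are positive, so all later pairs are matched. The gap is then

$$\Big(U-1+\frac1T\Big)^2-(U-1)^2=\frac{2(U-1)}{T}+\frac1{T^2}.$$

For any fixed $T$, this violates (2) once $U$ is large. $\blacksquare$

Lyu et al. (2019) describe (2) as convergence of the debt vector. The next corollary makes this literal for the positive parts.

**Corollary 1.** *In the setting of Theorem 1, suppose that $x^*$ is optimal among randomized single-period rules. Then*

$$\mathbf E\big[\|w^+(T+1)-(w^*)^+\|^2\big]\le\frac{\Delta^2(1+\log T)}{T}.$$

*Proof.* Let $W$ be the set of debt vectors of randomized rules. It is convex, because rules can be mixed. The decision $x_t$ is itself a randomized rule, with the history serving as its randomization. Thus $\mathbf E[\alpha(t)]\in W$ for all $t$, and so $m:=\mathbf E[w(T+1)]\in W$.

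With $v=(w^*)^+$ and $0<\varepsilon\le1$, optimality gives

$$\|v\|^2\le\|(w^*+\varepsilon(m-w^*))^+\|^2\le\|v+\varepsilon(m-w^*)\|^2 .$$

Expanding and letting $\varepsilon\downarrow0$ yields $v^\top m\ge v^\top w^*=\|v\|^2$. Since $v\ge0$, we also have $v^\top\mathbf E[w^+(T+1)]\ge\|v\|^2$. Therefore $\mathbf E\|w^+(T+1)-v\|^2\le\mathbf E\|w^+(T+1)\|^2-\|v\|^2$, and (2) applies. $\blacksquare$

For an attainable target, the second square in (3) is not needed. Omitting it recovers Blackwell's rate, which removes the logarithm from Corollary 1 of Lyu et al. (2019).

**Corollary 2.** *In the setting of Theorem 1, suppose that some single-period rule has $w^*\le0$. Then $\mathbf E\big[\|w^+(T+1)\|^2\big]\le\Delta^2/T$.*

*Proof.* Let $q_t=\mathbf E\|w^+(t+1)\|^2$. Here $v=0$, so omitting the square $\|p-v\|^2=\|p\|^2$ from (3) gives $tq_t\le(t-2)q_{t-1}+\Delta^2/t$. Multiply by $t$ and use $t(t-2)\le(t-1)^2$ to get $t^2q_t\le(t-1)^2q_{t-1}+\Delta^2$. Summing gives $T^2q_T\le T\Delta^2$. $\blacksquare$

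## 5. Benchmark Proofs

The proofs below share their outline with ours. Each compares the greedy decision with a benchmark and telescopes $t$ times the gap, and we claim no novelty for those steps. They differ from ours in the work needed to reach the one-period recursion.

### 5.1. The Original Proof

Lyu et al. (2019) check two inequalities for positive parts, each in four sign cases (their Claim 1). From these they derive upper and lower first-order estimates for the penalty (Claim 2). They apply the upper estimate, split off a martingale difference, insert a conditional comparison with the benchmark (Lemma 1), apply the lower estimate, and rescale the resulting recursion.

Display (3) replaces both claims and their steps (7)–(13). One line of unconditional expectations replaces Lemma 1 and the martingale term.

### 5.2. The Frank–Wolfe Proof

Neely (2017) and AmaniHamedani and Walton (2026) rely on two facts about a convex function $f$ with an $L$-Lipschitz gradient. These are the gradient inequality and the descent lemma:

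$$0\le f(b)-f(a)-\nabla f(a)^\top(b-a)\le\tfrac L2\|b-a\|^2 .$$

A complete proof of (2) along these lines needs both facts. It must also verify that $f(w)=\|w^+\|^2$ is convex and differentiable, that its gradient is $2w^+$, and that this gradient is $2$-Lipschitz.

Our proof needs none of this preparation. The first square in (3) does the work of smoothness, and it is justified by $w\le w^+$. The second does the work of convexity, and it is justified by being nonnegative. The cost is generality: the Frank–Wolfe argument covers every smooth convex penalty, while (3) is specific to the squared Euclidean shortfall in Theorem 1.

## 6. Conclusion

For i.i.d. scenarios, bounded objectives and a start inside the box of objective values, the guarantee for the AM policy follows from one sum of two squares. Expanding that sum produces the telescoping term, the benchmark penalty, the harmonic error, and a linear term that the policy minimizes. The argument uses no property of matchings, so it applies to any repeated decision problem that meets the same assumptions and in which a weighted sum of the objectives can be maximized.

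## References

Agrawal, S., Devanur, N.R. 2015. Fast algorithms for online stochastic convex programming. *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 1405–1424.

AmaniHamedani, A., Walton, N. 2026. Optimization subject to approachability. arXiv:2612.28776.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, **6(1)**, 1–8.

Frank, M., Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3**, 95–110.

Hart, S., Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, **68(5)**, 1127–1150.

Lyu, G., Cheung, W.C., Teo, C.-P., Wang, H. 2019. Multi-objective online ride-matching. Working paper, SSRN 3356823.

Lyu, G., Cheung, W.C., Teo, C.-P., Wang, H. 2024. Multiobjective stochastic optimization: A case of real-time matching in ride-sourcing markets. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2020.0247.

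Neely, M.J. 2017. Optimal convergence and adaptation for utility optimal opportunistic scheduling. arXiv:1710.01342. Journal version: *IEEE/ACM Transactions on Networking*, **27(3)** (2019), 904–917.

Shimkin, N. 2015. An online convex optimization approach to Blackwell's approachability. arXiv:1503.00255.

Welford, B.P. 1962. Note on a method for calculating corrected sums of squares and products. *Technometrics*, **4(3)**, 419–420.
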